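\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ZK}{\mathbb{Z}_K}
\newcommand{\Pa}{\mathit{Pa}}

\begin{document}

\title[]{Sharp Sensitivity Analysis for Unmeasured Confounding in Any Causal Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~na bounded the causal effect in terms of the smallest and the largest risk of the outcome, and proved the bounds arbitrarily sharp for the graph made of exposure, outcome and one unmeasured confounder. We determine the causal graphs to which this result extends, allowing any number of covariates, mediators, unmeasured confounders and exposure levels. There are only two cases. Either the effect is identifiable, or every exposure-outcome distribution strictly compatible with the parameters is the margin of a strictly positive distribution of the measured variables whose identified set is arbitrarily close to the whole of Pe\~na's region. For a binary exposure, covariates with 16 levels suffice in every graph, whereas binary covariates do not. We also reduce the sharp bounds at a given distribution to parameter-free ones. For a class of graphs, we give a necessary and sufficient condition for Pe\~na's bounds to be sharp at every distribution.
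\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tabular}{c|c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (1,1) (U) {$U$};
\path[->] (E) edge (D) (U) edge (E) (U) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (1.5,0) (Z) {$Z$};
\node at (3,0) (D) {$D$};
\node at (1.5,2) (W) {$W$};
\node at (0,2) (U1) {$U_1$};
\node at (1.5,1) (U2) {$U_2$};
\path[->] (E) edge (Z) (Z) edge (D) (W) edge (D)
(U1) edge (E) (U1) edge (W) (U2) edge (W) (U2) edge (Z);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (-1.2,0) (I) {$I$};
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (1,1) (U) {$U$};
\path[->] (I) edge (E) (E) edge (D) (U) edge (E) (U) edge (D);
\end{tikzpicture}
\end{tabular}
\caption{Three graphs in which the effect of $E$ on $D$ is not identifiable. The variables $U$, $U_1$ and $U_2$ are unmeasured.}\label{fig:graphs}
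\end{figure}

\section{Introduction}

When confounders go unmeasured, the data usually determine only a range for the causal effect. Robins \cite{Robins} and Manski \cite{Manski} derived this range without further assumptions. Sensitivity analysis narrows it with the help of a few parameters, as in the method of Ding and VanderWeele \cite{DV} and its sharpening by Sj\"olander \cite{Sjolander}. Pe\~na \cite{Pena22}, hereafter JP, uses just two parameters, the smallest and the largest probability of the outcome given its causes. JP's main theorem says that the resulting bounds on the risk ratio are arbitrarily sharp, i.e. nearly attained by a model that nearly reproduces the data. The theorem was later extended to any contrast \cite{Pena24}. Both results concern a binary exposure and the left graph in Figure \ref{fig:graphs}. Most studies measure more variables than that, and may know that each confounder affects only a few of them. One may then expect JP's bounds to be too wide.

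In this work, we show that no graph guarantees narrower bounds unless it identifies the effect. Take any graph in which the effect is not identifiable, and any exposure-outcome distribution whose risks lie strictly between the two parameters. We construct one strictly positive distribution of all the measured variables that has exactly this margin, and whose identified set fills JP's region up to an arbitrarily thin border. The number of levels that the covariates need does not depend on the graph. The sharpness theorems for the total effect in \cite{Pena22,Pena24} are the case of the smallest such graph. We complement this worst-case result with two results about a given distribution. One expresses the sharp bounds through parameter-free ones. The other characterizes, within a class of graphs, when JP's bounds are sharp whatever the data.

Our main result also strengthens the completeness theorem for causal identification \cite{SP,HV}, in the case of one exposure and one outcome. That theorem provides two models that agree on the observed distribution and disagree on the effect. See \cite{Kivva,Extending} for the care needed to make them positive. It does not say how large the disagreement can be. We find its exact supremum for each margin. Sharp bounds for a particular graph and distribution can be computed by linear or polynomial programming \cite{BP,Sachs,Duarte,Bellot}, whereas our result covers all graphs at once. Finally, Jonzon et al. \cite{Jonzon} examine in several examples whether bounds stay sharp when a covariate is added, and point to the lack of graphical criteria. Our last result gives such a criterion for JP's bounds, and hence for those of Robins and Manski.

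Section \ref{sec:bounds} derives the bounds in a general graph, and Section \ref{sec:sharp} presents the main result. Section \ref{sec:given} turns to a given distribution of the covariates, which Section \ref{sec:example} illustrates. Section \ref{sec:discussion} discusses what is left open. The formal statements and their proofs are in Appendix A.

\section{Bounds on the Counterfactual Risks}\label{sec:bounds}

Let $G$ be a finite directed acyclic graph over a set $V$ of measured variables and some unmeasured variables. The unmeasured variables have no parents, and their state spaces are unrestricted. Each measured variable has finitely many levels, and at least two. The set $V$ contains the exposure $E\in\{0,\dots,K-1\}$ and the outcome $D\in\{0,1\}$, and $E$ is an ancestor of $D$. We call the other members of $V$ covariates, whether they precede the exposure or not.

A \emph{model} is a non-parametric structural equation model with independent errors for $G$. We write $D_e$ for the counterfactual outcome under exposure level $e$, and
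\[
\theta_e=p(D_e=1),\qquad \pi_e=p(E=e),\qquad q_e=p(D=1|E=e).
\]
Let $r$ denote the probability of $D=1$ as a function of all the parents of $D$, measured or not. Given sensitivity parameters $0\le m<M\le1$, a model is \emph{admissible} if $m\le r\le M$. For a distribution $p$ of $V$, the \emph{identified set} $\Theta_{m,M}(p)$ consists of the vectors $\theta=(\theta_0,\dots,\theta_{K-1})$ of the admissible models that produce exactly $p$. We call $p$ \emph{positive} if every configuration of $V$ has positive probability. We say that a model \emph{satisfies positivity} if every measured variable other than $D$ has a positive distribution given any values of its parents, measured or not. In the left graph of Figure \ref{fig:graphs}, this is JP's positivity assumption.

JP's derivation carries over to $G$. By consistency,
\[
\theta_e=\pi_eq_e+p(D_e=1,E\ne e).
\]
Condition on the unmeasured variables and on every error except that of $D$. This fixes $E$, and it fixes the values that the parents of $D$ take under the intervention. The conditional probability of $D_e=1$ is then a value of $r$. So $\Theta_{m,M}(p)$ is contained in the box
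\begin{equation}\label{eq:box}
\B=\prod_{e=0}^{K-1}\big[\,\pi_eq_e+(1-\pi_e)m,\;\pi_eq_e+(1-\pi_e)M\,\big].
\end{equation}
For $K=2$, two opposite corners of $\B$ give JP's bounds on the risk ratio,
\begin{equation}\label{eq:RR}
\frac{\pi_1q_1+\pi_0m}{\pi_0q_0+\pi_1M}\le\frac{\theta_1}{\theta_0}\le\frac{\pi_1q_1+\pi_0M}{\pi_0q_0+\pi_1m}.
\end{equation}
The same corners give an interval of length $M-m$ for the risk difference.

JP defines $m$ and $M$ as the exact extremes of $r$. This makes no difference if $D$ has an unmeasured parent and $m<p(D=1)<M$. Indeed, append to that parent an independent variable $\omega$ that is uniform on $[0,1]$. Replace $r$ with $M$ if $\omega\le(r-m)/(M-m)$, and with $m$ otherwise. Both values then occur, and neither $p$ nor $\theta$ changes.

\section{Sharpness in Any Graph}\label{sec:sharp}

Two measured variables are \emph{linked} if they share an unmeasured parent. A set $S\subseteq V$ is \emph{connected} if any two of its members are joined by a chain of links within $S$. The \emph{districts} of $S$ are its maximal connected subsets. Let $Y$ be the set of measured variables with a directed path to $D$ that does not contain $E$. Paths may have length zero, so $D\in Y$ and $E\notin Y$. We call a pair $T\subsetneq F$ of subsets of $V$ a \emph{hedge} if
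\begin{itemize}
\item $T$ is a district of $Y$,
\item $F$ is connected, and
\item every member of $F$ has a directed path to $T$ within $F$.
\end{itemize}
This is a version of the hedge of Shpitser and Pearl \cite{SP}. For instance, $T=\{D\}$ and $F=\{E,D\}$ form a hedge in the left and right graphs of Figure \ref{fig:graphs}. So do $T=\{Z,W\}$ and $F=\{E,Z,W\}$ in the middle graph.

Let $\B^\epsilon$ be the box obtained by moving both ends of each interval in Equation \ref{eq:box} inwards by $\epsilon$. If $G$ has no hedge, then it is known that a positive $p$ determines $\theta$. Theorem \ref{the:main} in Appendix A settles the remaining case. Suppose that $G$ has a hedge, and that the covariates have at least $K^22^K$ levels. Then, for any $\pi_e>0$, any $q_e\in(m,M)$ and any $\epsilon>0$, there is a positive $p$ with this margin such that
\begin{equation}\label{eq:main}
\B^\epsilon\subseteq\Theta_{m,M}(p)\subseteq\B.
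\end{equation}
The same $p$ serves for every point of $\B^\epsilon$. No amount of data on $V$ can tell these points apart.

The middle graph in Figure \ref{fig:graphs} shows the idea for $K=2$. Let $U_1$ hold the natural exposure and two outcome bits $\xi_0,\xi_1$, and let $U_2$ hold two fair bits $P_0,P_1$. Put $W=(\xi_0+P_0,\xi_1+P_1)$ modulo 2, and put $Z=(e,P_e)$ when the exposure is $e$. Then $D$ can recover $\xi_e$ and have risk $m+(M-m)\xi_e$. The data reveal $\xi_E$ and nothing about the other bit, whose distribution is therefore free. In a general graph, the confounders that connect $E$ to $T$ may be far apart, and $E$ itself has no spare levels to carry information between them. Moreover, naively adding noise to make $p$ positive would leak the hidden bit. The proof deals with both problems.

We draw some consequences of Equation \ref{eq:main}. First, Equation \ref{eq:RR} is arbitrarily sharp in every graph with a hedge. So are the bounds that $\B$ implies for any other continuous contrast, including contrasts among more than two exposure levels. In the left graph of Figure \ref{fig:graphs}, we recover Theorems 1 and 2 of \cite{Pena22} and of \cite{Pena24}, with the observed distribution matched exactly rather than approximately. If some $q_e$ equals $m$ or $M$, we first move it slightly, as JP's notion of sharpness permits.

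Second, let $K=2$ and consider the width of the sharp bounds on the risk difference. Its supremum over the positive distributions with the given margin is $0$ if there is no hedge, and $M-m$ otherwise. No graph gives an intermediate value. The same limit applies to inference. Under the $p$ in Equation \ref{eq:main}, a confidence interval with coverage $1-a$ in all admissible models must cover each point of an interval of length $M-m-4\epsilon$ with probability at least $1-a$. Its expected length is thus at least $(1-a)(M-m-4\epsilon)$ at every sample size.

Neither $\epsilon$ nor the condition on the levels can simply be dropped. For the former, take $E\to Z\to Z'\to D$ with one confounder of $E$ and $Z$. If $p$ is positive and $q_e<M$, then $p(D_e=1|E\ne e)\le\max_zp(D=1|Z=z)<M$. For the latter, Theorem \ref{the:binary} shows that Equation \ref{eq:main} can fail when the covariates are binary.

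\section{Bounds Given the Measured Covariates}\label{sec:given}

In Equation \ref{eq:main}, the distribution of the covariates is the least favorable one. An analyst who holds a particular $p$ may do better. Assume in this section that $D$ has no children. Let $w$ range over the values of $V\setminus\{D\}$, and define
\begin{equation}\label{eq:star}
p^*(w)=p(w),\qquad p^*(D=1,w)=\frac{p(D=1,w)-m\,p(w)}{M-m}.
\end{equation}
Theorem \ref{the:rescale} shows that
\begin{equation}\label{eq:rescale}
\Theta_{m,M}(p)=m+(M-m)\,\Theta_{0,1}(p^*).
\end{equation}
So any formula or algorithm for sharp parameter-free bounds yields a sharp sensitivity analysis with JP's two parameters. Equation \ref{eq:star} is the classical correction for a misclassified outcome \cite{RG}. See \cite{JD} for misclassification in the presence of an instrument. Here, $m$ and $1-M$ play the roles of the two error rates.

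It remains to ask when this computation can improve on $\B$. We answer the question for the graphs with the following property.
\begin{itemize}
\item[(C)] $D$ has no children, and $E$ has an unmeasured parent $U$. The set $S$ of children of $U$ contains no child of another unmeasured variable, and no child of $E$ except possibly $D$.
\end{itemize}
The rest of the graph is arbitrary. Both graphs in \cite{Pena22} have this property. Let $\Pa$ denote the measured parents of $D$ other than $E$. Theorem \ref{the:pointwise} shows that $\Theta_{m,M}(p)=\B$ for all positive compatible $p$ if and only if $E$ and $U$ are parents of $D$, and every directed path from $V\setminus S$ to $E$ contains a member of $\Pa$. A path that violates the last condition starts at a variable that can act as an instrument.

\section{Numerical Example}\label{sec:example}

Consider the right graph in Figure \ref{fig:graphs} with $K=2$. Equation \ref{eq:rescale} and the bounds recalled in Appendix C give the jointly sharp bounds
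\[
M-(M-m)\,g^*(e,0)\le\theta_e\le m+(M-m)\,g^*(e,1),
\]
where $g^*$ is the function $g$ of that appendix evaluated at $p^*$.

Let $I$ be a fair bit, and let $p(E=i|I=i)=0.8$ and $p(D=1|E=e,I=i)=0.15+0.1e$. Set $m=0.1$ and $M=0.3$. Table \ref{tab:example} compares the bounds. JP's interval and the instrumental interval of Balke and Pearl both contain the null effect. So does the interval obtained by intersecting their bounds on each risk. The sharp interval excludes it.

\begin{table}[h]
\caption{Bounds in the numerical example.}\label{tab:example}
\centering
\small
\begin{tabular}{l|ccc}
& $\theta_0$ & $\theta_1$ & $\theta_1/\theta_0$\\\hline
JP & $[0.125,0.225]$ & $[0.175,0.275]$ & $[0.78,2.20]$\\
Balke and Pearl & $[0.120,0.320]$ & $[0.200,0.400]$ & $[0.63,3.33]$\\
Intersection & $[0.125,0.225]$ & $[0.200,0.275]$ & $[0.89,2.20]$\\
Equation \ref{eq:rescale} & $[0.140,0.180]$ & $[0.220,0.260]$ & $[1.22,1.86]$
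\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that JP's bounds are the exact worst case for every causal graph that fails to identify the effect, provided that the covariates have enough levels. Knowledge of such a graph can still help, as Section \ref{sec:example} shows. However, any gain depends on the distribution of the covariates, and cannot be promised from the graph and the exposure-outcome table alone.

Some limitations remain. Our least favorable distributions are positive but have small cells, and we do not claim that they are typical. For a binary exposure, the least number of covariate levels that works in all graphs lies between 3 and 16, and we have not determined it. Finally, we have characterized sharpness at every distribution only under (C). Confounded mediators and overlapping confounders of the exposure are covered by Theorems \ref{the:main} and \ref{the:rescale}, but not in general by that characterization.

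\section*{Appendix A: Theorems}

\begin{theorem}\label{the:main}
Let $G$, $K$, $m$ and $M$ be as in Section \ref{sec:bounds}.
\begin{itemize}
\item[(a)] If $G$ has no hedge, then $\Theta_{m,M}(p)$ has at most one point for every positive $p$.
\item[(b)] Suppose that $G$ has a hedge, and that every covariate has at least $K^22^K$ levels. Let $\pi$ be a positive probability vector, let $q\in(m,M)^K$, and let $\epsilon>0$. Then there is a positive $p$ with $p(E=e)=\pi_e$ and $p(D=1|E=e)=q_e$ for all $e$, such that $\B^\epsilon\subseteq\Theta_{m,M}(p)\subseteq\B$. Every point of $\B^\epsilon$ is attained by an admissible model that produces $p$ and satisfies positivity.
\end{itemize}
\end{theorem}

Part (a) is due to Tian and Pearl \cite{TP02,TP03}, and we include its short proof to match our definition of a hedge. In part (b), Step 2 adapts the parity equations of \cite{SP}. Step 3 borrows two ideas from cryptography, namely masking a sum with bits shared along edges \cite{Chaum}, and disclosing a secret only when a condition holds \cite{GIKM}.

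\begin{proof}
(a) We use the notation of Appendix B. Fix a district $T$ of $Y$. Start with $S=V$ and alternate two operations. The first replaces $S$ with the set of its members that have a directed path to $T$ within $S$. The second replaces $S$ with its district that contains $T$. Both preserve $T\subseteq S$. By (B1) and (B2), $Q[S]$ remains determined by $p$. When neither operation changes $S$, we must have $S=T$, since otherwise $T$ and $S$ would form a hedge. Thus $p$ determines $Q[Y]=\prod_TQ[T]$. Every measured parent of a member of $Y$ lies in $Y\cup\{E\}$. So $\theta_e$ is the sum of $Q[Y]$, at $E=e$, over the values of $Y$ with $D=1$.

(b) The inclusion in $\B$ was shown in Section \ref{sec:bounds}. We construct a family of models indexed by a number $\eta\in(0,1)$, a positive distribution $\alpha$ on $\ZK$, and two vectors $s,x\in[0,1]^K$. The observed distribution will not depend on $x$. We identify the levels of $E$ with $\ZK$.

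A variable in $\ZK$ or $\mathbb{Z}_2$ is \emph{rare} if it is set to 0 with probability $1-\eta$, and is drawn uniformly otherwise. A variable is \emph{private} to $v\in V$ if it is generated within the structural equation of $v$. All the draws below are independent unless we say otherwise. One unmeasured variable may store several of them.

\medskip
\emph{Step 1: A path through the exposure.} Let $T\subsetneq F$ be a hedge, and put $H=F\setminus T$. Every member of $H$ is a proper ancestor of $D$. For each $h\in H$, choose
\begin{itemize}
\item a child $\nu(h)\in F$ that is closer to $T$ along directed paths within $F$, and
\item a linked variable $\lambda(h)\in F$ that is closer to $T$ along links within $F$.
\end{itemize}
Iterating either map leads to $T$. Fix $i\in H$ with $j=\lambda(i)\in T$. Since $T$ is a district of $Y$ and $i$ is linked to it, $i\notin Y$. Let $\ell$ be the last member of $H$ in the sequence $i,\nu(i),\nu(\nu(i)),\dots$. From $\nu(\ell)\in T$, there is a directed path to $D$ that avoids $E$. As $i\notin Y$, it follows that
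\begin{equation}\label{eq:path}
E\text{ lies on the path }i\to\nu(i)\to\dots\to\ell.
\end{equation}
In particular, $E\in H$. The variables $i$, $E$ and $\ell$ need not be distinct.

\medskip
\emph{Step 2: The equations on $H$.} For each $h\in H$, store a variable $A_h\in\ZK$ in a common unmeasured parent of $h$ and $\lambda(h)$. Let $A_i$ have distribution $\alpha$, and let the others be rare. Give $h$ the coordinate
\begin{equation}\label{eq:X}
X_h=A_h-\sum_{g\in H:\,\lambda(g)=h}A_g+\sum_{g\in H:\,\nu(g)=h}X_g \pmod K.
\end{equation}
The exposure is $X_E$. The map from $A=(A_h)$ to $X=(X_h)$ is a bijection. Indeed, given $X$, Equation \ref{eq:X} determines the $A_h$ one by one, in decreasing order of link distance to $T$. Summing Equation \ref{eq:X} over $H$ gives
\begin{equation}\label{eq:sum}
\sum_{g\in H:\,\nu(g)\in T}X_g=\sum_{g\in H:\,\lambda(g)\in T}A_g\pmod K.
\end{equation}

For $t\in\ZK$, the \emph{tests for $t$} are the following:
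\begin{itemize}
\item $X_\ell=t$, performed by $\nu(\ell)$;
\item $X_g=0$, performed by $\nu(g)$, for each $g\ne\ell$ with $\nu(g)\in T$;
\item $A_g=0$, performed by $\lambda(g)$, for each $g\ne i$ with $\lambda(g)\in T$.
\end{itemize}
Each test is performed by a member of $T$ that can read the tested quantity from a parent. By Equation \ref{eq:sum}, in the absence of intervention,
\begin{equation}\label{eq:key}
\text{if all the tests for $t$ pass, then }A_i=t.
\end{equation}
This holds for all values of the rare variables.

\medskip
\emph{Step 3: The equations on $Y$.} Choose a spanning tree of links within $T$. For each edge $f$ of the tree and each $t\in\ZK$, store a fair bit $P_{f,t}$ in a common unmeasured parent of the two ends of $f$. Let $j$ read $A_i$ and draw private bits $\xi_t$, independent given $A_i$, with
\[
p(\xi_t=1|A_i)=\begin{cases}s_t&\text{if }A_i=t,\\x_t&\text{if }A_i\ne t.\end{cases}
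\]
Give each $v\in Y$ private rare bits $\rho_{v,t}$, and each $v\in T$ private fair bits $J_{v,t}$. For $v\in Y\setminus T$, put $\Delta_{v,t}=\rho_{v,t}$. For $v\in T$, put
\[
\Delta_{v,t}=\rho_{v,t}+\sum_{f\ni v}P_{f,t}+J_{v,t}\,\mathbf{1}\{\text{a test for $t$ fails at $v$}\}+\xi_t\,\mathbf{1}\{v=j\},
\]
where sums of bits are modulo 2.

Next, we carry the sums of these bits to $D$. For each $v\in Y\setminus\{D\}$, choose a child $\kappa(v)\in Y$. For $v\in Y$, put
\[
R_{v,t}=\Delta_{v,t}+\sum_{w:\,\kappa(w)=v}R_{w,t}.
\]
Iterating $\kappa$ always ends at $D$, so $R_{D,t}=\sum_{v\in Y}\Delta_{v,t}$.

We also carry a noisy copy of the exposure to $D$. Choose a directed path $E=v_0\to\dots\to v_k=D$. Let $C_{v_0}$ be the value of $E$. For $0<b<k$, let $C_{v_b}=C_{v_{b-1}}+N_b$, where $N_b\in\ZK$ is rare and private to $v_b$. Write $C=C_{v_{k-1}}$. The equation of $D$ computes the bits $R_{D,t}$ internally, and returns 1 with probability
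\begin{equation}\label{eq:D}
m+(M-m)R_{D,C}.
\end{equation}
Because of the private bits $\rho_{D,t}$, we have $m<r<M$. So the model is admissible.

A covariate $v$ reports those of the coordinates $X_v$, $(R_{v,t})_t$ and $C_v$ that have been defined for it. This tuple may be empty, and it takes at most $K\cdot2^K\cdot K$ values. Partition the levels of $v$ into nonempty classes, one for each value of the tuple, and let $v$ take a uniformly drawn level from the appropriate class. Its children can then read the tuple. This completes a model for $G$.

\medskip
\emph{Step 4: The observed distribution is positive and free of $x$.} Condition on $A$. This fixes $X$ and the results of all the tests. Fix $t$. The linear map from the edge bits of the tree to $(\sum_{f\ni v}P_{f,t})_{v\in T}$ is injective, as one sees by removing leaves. Its image therefore consists of all the $2^{|T|-1}$ vectors of even parity. Hence $(\Delta_{v,t})_{v\in T}$ is uniformly distributed given its parity.

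If some test for $t$ fails, this parity includes a bit $J_{v,t}$ and is fair. Otherwise $A_i=t$ by Equation \ref{eq:key}, and the parity is the sum of a Bernoulli$(s_t)$ bit and $|T|$ rare bits. In both cases, it takes each value with a positive probability that does not involve $x$.

Given $A$, the vectors for different $t$, the bits $\Delta_{v,t}$ with $v\notin T$, and the $N_b$ are mutually independent. So the distribution of $(A,\Delta,N)$ has full support and does not depend on $x$. The map from $(A,\Delta,N)$ to $(X,R,(C_{v_b})_{0<b<k})$ is a bijection that does not depend on $x$ either. The measured variables are drawn from these quantities by rules that do not involve $x$, and $m<r<M$. Thus the distribution $p$ of $V$ is positive, and is the same for all $x$.

\medskip
\emph{Step 5: Matching the margin and filling the box.} The distribution of $E$ is linear in $\alpha$, and does not depend on $s$ or $x$. The event $\{C=t,R_{D,t}=1\}$ involves only $\xi_t$ among the bits $\xi$, with or without intervention. So, by Equation \ref{eq:D}, $p(D=1,E=e)$ and $\theta_e$ are affine in $(s,x)$. All the coefficients are polynomials in $\eta$ and $\alpha$.

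We evaluate them at $\eta=0$, where every rare variable vanishes. Then $X_h=A_i$ on the path in Equation \ref{eq:path}, and $X_h=0$ elsewhere. So the natural exposure is $A_i$. If the exposure takes the value $e$, whether naturally or by intervention, then $X_\ell=e$, the coordinates $X_h$ off the path remain 0, and $C=e$. All the tests for $e$ pass and the edge bits cancel, so $R_{D,C}=\xi_e$. Therefore, at $\eta=0$,
\begin{align}
p(E=e)&=\alpha_e,\label{eq:lim1}\\
p(D=1|E=e)&=m+(M-m)s_e,\label{eq:lim2}\\
\theta_e&=m+(M-m)\{\alpha_es_e+(1-\alpha_e)x_e\}.\label{eq:lim3}
\end{align}

Now let $\eta$ be small and positive. By Equation \ref{eq:lim1}, the stochastic matrix that maps $\alpha$ to the distribution of $E$ tends to the identity as $\eta\to0$. Inverting it gives a vector $\alpha(\eta)\to\pi$ for which $E$ has exactly the distribution $\pi$. This vector sums to one, and it is positive for small $\eta$.

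With this choice, the affine map from $s$ to $(p(D=1|E=e))_e$ does not depend on $x$, by Step 4. It tends to the invertible map in Equation \ref{eq:lim2}. So it takes exactly the value $q$ at some $s(\eta)$, with $s_e(\eta)\to(q_e-m)/(M-m)\in(0,1)$. Hence $s(\eta)\in(0,1)^K$ for small $\eta$.

With both choices, the affine map from $x$ to $\theta$ tends, by Equation \ref{eq:lim3}, to
\[
x\mapsto\big(\pi_eq_e+(1-\pi_e)\{m+(M-m)x_e\}\big)_e.
\]
This limit is invertible, and its inverse sends $\B^\epsilon$ to a compact subset of $(0,1)^K$. The inverse maps converge uniformly on $\B^\epsilon$. So we can fix one $\eta>0$ for which every point of $\B^\epsilon$ is the image of some $x\in[0,1]^K$. By Step 4, all these models produce the same $p$.

\medskip
\emph{Step 6: Positivity given the unmeasured parents.} Fix $x$. Call the distribution of a measured variable given all its parents its \emph{kernel}. Every variable outside $H$ has a positive kernel, because of its private draws. We make the kernels of $H$ positive one at a time, in increasing order of link distance to $T$, without changing $p$ or $\theta$.

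Let $h$ be the next variable, and let $v=\lambda(h)$, whose kernel is already positive. Only $h$ and $v$ use $A_h$. Write their kernels as $k_h(\cdot|a)$ and $k_v(\cdot|a)$, where $a$ is the value of $A_h$ and the other arguments are suppressed. Let $\Gamma$ be a positive $K\times K$ stochastic matrix close to the identity, and let $A'$ satisfy $p(A'=a'|A_h=a)=\Gamma(a,a')$. Store $A'$ in place of $A_h$, and use the kernels
\begin{align*}
k'_h(\cdot|a')&=\sum_ap(A_h=a|A'=a')\,k_h(\cdot|a),\\
k'_v(\cdot|a')&=\sum_a\Gamma^{-1}(a',a)\,k_v(\cdot|a).
\end{align*}
The rows of $\Gamma^{-1}$ sum to one, and the kernels have finitely many entries. So, if $\Gamma$ is close enough to the identity, $k'_v$ is a positive kernel, and $m<r<M$ still holds when $v=D$. The kernel $k'_h$ is positive too. Indeed, $A_h$ has full support given $A'$ and enters Equation \ref{eq:X} additively, while any other coordinates of $h$ have their own private noise. Finally,
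\begin{align*}
\sum_{a'}p(A'=a')\,k'_h(\cdot|a')\,k'_v(\cdot|a')
&=\sum_ap(A_h=a)\,k_h(\cdot|a)\sum_{a'}\Gamma(a,a')\,k'_v(\cdot|a')\\
&=\sum_ap(A_h=a)\,k_h(\cdot|a)\,k_v(\cdot|a).
\end{align*}
The identity also holds when the factor of $h$ or of $v$ is omitted on both sides. By the truncated factorization formula, the observed distribution and the distributions under intervention on $E$ are unchanged. Once all of $H$ has been processed, the model satisfies positivity.
\end{proof}

\begin{theorem}\label{the:binary}
Consider the middle graph in Figure \ref{fig:graphs}, with all measured variables binary, $m=0$ and $M=1$. There are $c\in(0,1)$ and $\epsilon>0$ such that no positive $p$ with $\pi_0=\pi_1=1/2$ and $q_0=q_1=c$ satisfies $\B^\epsilon\subseteq\Theta_{0,1}(p)$.
\end{theorem}

\begin{proof}
Suppose otherwise, and let $c$ and $\epsilon$ tend to 0. We obtain a sequence of pairs of models. The two models in a pair produce the same positive $p$, and their vectors $(\theta_0,\theta_1)$ tend to $(0,1/2)$ and $(1/2,0)$, respectively.

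Let $Z_e$ be the counterfactual value of $Z$. Summarize each model by the function $r(z,w)$ and the distribution of $(E,W,Z_0,Z_1)$. The graph implies that $(Z_0,Z_1)$ is independent of $E$, and that $\theta_e=\mathbb{E}[r(Z_e,W)]$. The two models in a pair share $r(z,w)=p(D=1|Z=z,W=w)$. They also share the distribution of $Z_1$, which is $p(Z|E=1)$. The summaries lie in a compact set, so we can pass to a pair of limits with the same properties. In both limits, $r(Z_E,W)=0$ almost surely.

In the first limit, $(r(Z_0,W),r(Z_1,W))$ must equal $(0,1)$ when $E=0$, and $(0,0)$ when $E=1$. The former gives $Z_0\ne Z_1$ when $E=0$, and thus almost surely, by independence. The latter then shows that $r(\cdot,w)$ vanishes at one level $w$ of $W$. At the other level, it must take both values 0 and 1. So $r$ equals 1 at exactly one pair $(z^*,w^*)$. Hence $Z_1=z^*$ when $E=0$, and thus almost surely.

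The same argument for the second limit, with the exposure levels exchanged, gives $Z_0=z^*$ and $Z_1\ne z^*$ almost surely. The two limits then have different distributions of $Z_1$, a contradiction.
\end{proof}

\begin{theorem}\label{the:rescale}
If $D$ has no children, then Equation \ref{eq:rescale} holds for every $p$. Its right-hand side is understood to be empty if $p^*$ is not a probability distribution.
\end{theorem}

\begin{proof}
In an admissible model, replace $r$ with $r^*=(r-m)/(M-m)\in[0,1]$, and leave the rest unchanged. As $D$ has no children, the joint distribution of the other variables stays the same, with or without intervention on $E$. Now $p(D=1,w)$ is the expectation of $r$ times the indicator of $w$, and $\theta_e$ is the expectation of $r$ under the intervention. So the new model produces $p^*$, and its counterfactual risks are $(\theta_e-m)/(M-m)$. Conversely, replacing any $r^*\in[0,1]$ with $m+(M-m)r^*$ turns a model for $p^*$ into an admissible model for $p$.
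\end{proof}

\begin{theorem}\label{the:pointwise}
Suppose that $G$ satisfies (C), and fix any numbers of levels for the measured variables. The following are equivalent.
\begin{itemize}
\item[(i)] $\Theta_{m,M}(p)=\B$ for every positive $p$ produced by an admissible model.
\item[(ii)] $E$ and $U$ are parents of $D$, and every directed path from $V\setminus S$ to $E$ contains a member of $\Pa$, possibly as its first vertex.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii), and take an admissible model for $p$. Let $\Lambda$ be the set of measured variables with a directed path to $E$ that contains no member of $\Pa$. Then $E\in\Lambda\subseteq S$, so $U$ is the only unmeasured parent of any member of $\Lambda$. The measured parents of these members lie in $\Lambda\cup\Pa$. Append the errors of the members of $\Lambda$ to $U$. By recursive substitution, $E=\phi(\Pa,U)$ for a function $\phi$ that uses only those members of $\Pa$ that are ancestors of $E$. An intervention on $E$ therefore leaves the value of $\phi$ unchanged.

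Given $y\in[m,M]^K$, replace $r$ with
\[
r'(e,\mathit{pa},u)=\begin{cases}r(e,\mathit{pa},u)&\text{if }e=\phi(\mathit{pa},u),\\y_e&\text{otherwise.}\end{cases}
\]
The new model is admissible. Without intervention, only the first case occurs, so it produces $p$. When the exposure is set to $e$, the second case occurs exactly when the natural exposure differs from $e$. Thus $\theta_e=\pi_eq_e+(1-\pi_e)y_e$, and (i) follows.

Now assume that (ii) fails. Suppose first that $E$ or $U$ is not a parent of $D$. Then no child of $E$ lies in $S$. By Step 1 in the proof of Theorem \ref{the:main}, the set $F$ of any hedge contains $E$ and a child of $E$. Being connected, $F$ would be a subset of $S$. So there is no hedge, and $\Theta_{m,M}(p)$ is a single point for every positive compatible $p$. Such distributions exist, and $\B$ is not a point. So (i) fails.

Otherwise, $D\in S$ and some directed path from a variable $I\in V\setminus S$ to $E$ avoids $\Pa$. By shortening it, we may assume that $I$ is its only vertex outside $S$. Label two levels of each variable as 0 and 1, and define $p$ as follows. The variable $I$ is a fair bit, each later vertex on the path copies its predecessor, and every other covariate is 0. However, each of these variables independently ignores its rule with probability $\eta$, and takes a uniformly drawn level instead. The outcome is independent of everything else, with $p(D=1)=c=(m+M)/2$. This $p$ is positive and comes from an admissible model. Moreover, $p(\Pa\ne0)$, $p(\Pa\ne0|I=1)$ and $p(E\ne1|I=1)$ are all $O(\eta)$.

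Consider any admissible model for $p$. Since $S$ is a district of $V$, we have $p=Q[S]\,Q[V\setminus S]$, and the distribution under intervention on $E$ is $Q[S\setminus\{E\}]\,Q[V\setminus S]$. Under $p$, every variable outside $S$ is independent of its predecessors in a topological order. By (B2) and (B3), $Q[V\setminus S]$ is then the product of the marginal distributions of these variables. So we may replace their equations with independent draws, without changing $p$ or $\theta$.

After this replacement, $I$ is independent of $U$. Moreover, by (C), an intervention on $E$ affects no other variable than $D$. Therefore,
\begin{align*}
\theta_1&=\mathbb{E}[r(1,\Pa,U)]=\mathbb{E}[r(1,0,U)]+O(\eta),\\
c&=\mathbb{E}[r(E,\Pa,U)|I=1]=\mathbb{E}[r(1,0,U)]+O(\eta).
\end{align*}
The constants do not depend on the model, because $0\le r\le1$. So $\theta_1=c+O(\eta)$ throughout $\Theta_{m,M}(p)$. The corresponding side of $\B$ has length $(1-\pi_1)(M-m)$, which tends to $(M-m)/2$ as $\eta\to0$. Thus (i) fails for small $\eta$.
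\end{proof}

\section*{Appendix B: Tian and Pearl's Factorization}

For $S\subseteq V$, let $Q[S]$ be the probability of the values of $S$ when $V\setminus S$ is set by intervention, regarded as a function of the values of $V$. Thus $Q[V]=p$. If $p$ is positive, then so is every $Q[S]$, and the following hold \cite{TP02,TP03}.
\begin{itemize}
\item[(B1)] If $S'\subseteq S$ contains every parent in $S$ of each of its members, then $Q[S']$ is the sum of $Q[S]$ over the values of $S\setminus S'$.
\item[(B2)] $Q[S]$ is the product of $Q[S']$ over the districts $S'$ of $S$. Each of these factors is a product of ratios of partial sums of $Q[S]$, given by a formula that depends only on $G$.
\item[(B3)] If $S'$ is a district of $V$, then $Q[S']$ is the product of the conditional probabilities of the members of $S'$ given their predecessors in a topological order of $V$.
\end{itemize}

\section*{Appendix C: Instrumental Variable Bounds}

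Consider the right graph in Figure \ref{fig:graphs}, with $E$ and $D$ binary and $I$ categorical. Write $p_{de\cdot i}=p(D=d,E=e|I=i)$ and $\bar e=1-e$. Let $g(e,d)$ be the smaller of
\[
\min_i\,\{p_{de\cdot i}+p(E=\bar e|I=i)\}
\quad\text{and}\quad
\min_{i\ne i'}\,\{p_{de\cdot i}+p_{0\bar e\cdot i}+p_{de\cdot i'}+p_{1\bar e\cdot i'}\}.
\]
Richardson and Robins \cite{RR} show that, if $p$ is compatible with the graph, then
\[
\Theta_{0,1}(p)=\prod_{e=0}^{1}\,[\,1-g(e,0),\;g(e,1)\,].
\]
For a binary instrument, these are the bounds of Balke and Pearl \cite{BP}.

\end{document}
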